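# The limits of optimal covariation in non-multilinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one probability of a multilinear model is varied, proportional covariation minimizes the Chan–Darwiche distance and every $\phi$-divergence. This can fail when a parameter is used repeatedly, as in dynamic models. We ask whether another scheme, or another divergence obeying the data processing inequality, restores optimality. Our test models are staged trees that use one three-valued distribution arbitrarily often. They are also dynamic Bayesian networks with some deterministic entries.

If a model-independent scheme is optimal on all these trees, then the divergence is ordered by the Kullback–Leibler divergence from the original to the varied distribution. If the scheme may also read the model's polynomial, but not the values of its other parameters, then the divergence is ordered by three numbers: that Kullback–Leibler divergence and the two extreme probability ratios. Neither result assumes continuity, additivity or a sum form. For continuous divergences with a strict monotonicity property, the second kind of scheme exists exactly for increasing functions of a product of the Kullback–Leibler divergence and a function of the extreme ratios.

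*Keywords:* CD distance, covariation, data processing, dynamic Bayesian networks, $\phi$-divergences, sensitivity analysis.

## 1. Introduction

A sensitivity analysis of a Bayesian network changes a conditional probability and records the effect on the outputs. The other entries of the same conditional distribution must then be *covaried*, so that they still sum to one. The outputs depend on how this is done [14]. The usual choice is proportional covariation, because it minimizes the Chan–Darwiche (CD) distance between the original and the varied network [4].

Leonelli, Görgen and Smith [9] showed that the reason is multilinearity. In any multilinear model, proportional covariation minimizes both the CD distance and every $\phi$-divergence in one-way and single full conditional probability table analyses. They also studied non-multilinear models, such as dynamic Bayesian networks (DBNs). There the CD distance can still be computed from the monomials and the varied distribution, but proportional covariation need not minimize it. They concluded that a rationale for choosing a scheme is missing in such models [9, Section 5.2].

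Later work considers particular divergences. Leonelli [8] recovered CD-optimality when the varied distribution occurs at most once in each monomial. Leonelli and Riccomagno [10] identified multi-way analyses in which proportional covariation is the I-projection, and others in which it is not.

These results leave room for a different scheme, or a different divergence, under which the theory of [9] extends. We determine how much room there is. We consider every divergence that obeys the data processing inequality, and two kinds of scheme. A *universal* scheme sees only the distribution being varied, like all the schemes in [9]. A *symbolic* scheme also sees the polynomial of the model, but not the numerical values of its other parameters.

Write $K$ for the Kullback–Leibler (KL) divergence from the original to the varied distribution. Write $m$ and $M$ for the smallest and largest ratio of varied to original atomic probabilities. Suppose that a scheme minimizes the divergence $\mathcal D$ in all one-way analyses of staged trees with one repeated ternary stage, with no bound on their degree. We prove the following.

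- If the scheme is symbolic, then $\mathcal D$ cannot decrease when $K$, $1/m$ and $M$ all strictly increase (Theorem 1). Consequently the multiples of $K$ are the only $\phi$-divergences with this property. The multiples of the CD distance are the only continuous, symmetric and additive divergences with it.
- If in addition $\mathcal D$ is continuous and strict in the sense of Definition 4, then it is an increasing function of a product $K\cdot G(m,M)$. The converse holds in all monomial models (Theorem 2). For instance, the product of $K$ and the CD distance has an optimal symbolic scheme, while their sum has none.
- If the scheme is universal, then $\mathcal D$ cannot decrease when $K$ strictly increases (Theorem 3). The only symmetric divergences with this property are constant off the diagonal.

No fixed bound on the degree would suffice for these conclusions (Proposition 2).

Many characterizations of the KL divergence are known. Those of Shore and Johnson [15] and Csiszár [5] start from axioms for inference under general linear constraints. Others combine data processing or sufficiency with a Bregman or sum form [6, 7], and additive monotone divergences are described in [13]. Theorems 1 and 3 need no such form, and the optimizations they use have a single free parameter. Our tools are classical: Blackwell's comparison of experiments [2], Skorokhod's embedding [16], and potential functions as used by Chacon and Walsh [3]. The new ingredient is a chain of trees along which the optimality inequalities can be joined.

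Section 2 introduces the models and the schemes. Section 3 treats divergences and proves the easy, positive statements. Sections 4 and 5 deal with symbolic and universal schemes respectively, and a discussion follows.

## 2. Models and covariation

### 2.1. Monomial models and ternary trees

We use the formulation of [8, 10].

**Definition 1.** A *monomial model* has a finite set $\mathbb Y$ of atoms and parameters grouped into blocks. Each block ranges over the positive probability vectors of a given length. Each atomic probability is a monomial in the parameters. The sum of these monomials, the *interpolating polynomial*, equals one for all parameter values.

We single out a block $\theta=(\theta_1,\dots,\theta_r)$ that occurs in some monomial, and write $\xi$ for the other blocks. Thus
$$p(y)=q_y(\xi)\,\theta^{\alpha_y},\qquad y\in\mathbb Y .$$
The *degree* of the model in $\theta$ is $\max_y|\alpha_y|$, where $|\alpha|$ is the sum of the entries of $\alpha$.

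**Definition 2.** A *ternary tree* is a finite rooted tree with two kinds of inner vertex. A *toss* has three outgoing edges, labelled $1,2,3$, with probabilities $\theta_1,\theta_2,\theta_3$. An *auxiliary vertex* has a block of its own. The atoms are the leaves.

The *comb* of a finite set of words over $\{1,2,3\}$ is the tree that keeps tossing while the outcomes so far form a proper prefix of one of the words.

**Lemma 1.** *Every ternary tree is a stationary, feed-forward, first-order DBN with some entries fixed at $0$ or $1$, in which $\theta$ is one row of one table.*

*Proof.* Each time slice has a position $S$, a binary switch $Z$ and an outcome $Y$. The variable $Y$ has distribution $\theta$ if the previous switch was on, and equals $1$ otherwise. The variables $S$ and $Z$ depend on the previous $S$ and $Y$.

A toss takes three time steps: the switch is turned on for one step, $Y$ is drawn, and $S$ moves to the corresponding child. The position records which of these steps is due. At an auxiliary vertex $S$ moves at random, and leaves are absorbing. For a long enough horizon, the possible trajectories correspond to the leaves and have the same monomials. ∎

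Every necessary condition that we derive from ternary trees therefore holds for this class of DBNs too.

### 2.2. Universal and symbolic covariation

A one-way analysis replaces $\theta_1$ by some $\tilde\theta_1\in(0,1)$ different from $\theta_1$. A *covariation* is a positive probability vector $\tilde\theta$ with first entry $\tilde\theta_1$. It produces the distribution $\tilde p(y)=q_y(\xi)\tilde\theta^{\alpha_y}$. The *proportional* covariation has $\tilde\theta_j=\theta_j(1-\tilde\theta_1)/(1-\theta_1)$ for $j\ge2$.

**Definition 3.** On a class of models, a divergence $\mathcal D$ admits

- *universal covariation* if for each $(\theta,\tilde\theta_1)$ one covariation minimizes $\mathcal D(p,\tilde p)$ for every model of the class and every $\xi$;
- *symbolic covariation* if for each $(\theta,\tilde\theta_1)$ and each model of the class, one covariation minimizes $\mathcal D(p,\tilde p)$ for every $\xi$.

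The first property implies the second. We assume nothing about how the minimizer depends on its inputs.

**Example 1.** Toss once, and after outcome $2$ toss again with probability $w$. Put $h=\sum_j\tilde\theta_j^2/\theta_j-1$, which is positive. The $\chi^2$-divergence is
$$\sum_y\tilde p(y)^2/p(y)-1=h\,\bigl(1+w\tilde\theta_2^2/\theta_2\bigr).$$
A covariation that is optimal for every $w$ must minimize $h$, so it is proportional. But $h$ is stationary there, so a small decrease of $\tilde\theta_2$ lowers the divergence. Hence $\chi^2$ does not admit symbolic covariation.

## 3. Divergence measures

### 3.1. Monotone divergences and potentials

A *divergence* assigns a number $\mathcal D(p,\tilde p)\ge0$ to every pair of positive distributions on a common finite set, and vanishes exactly when $p=\tilde p$. It is *monotone* if it does not increase when the same stochastic matrix is applied to both arguments. This is the data processing inequality. It is *continuous* if it is continuous for each fixed number of atoms. The CD distance and the $\phi$-divergences are monotone and continuous.

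Let $\mu$ be the distribution of $L=\tilde p(y)/p(y)$ when $y$ is drawn from $p$. It has finite support in $(0,\infty)$ and mean one. We call such a measure a *law*, and every law arises in this way. Its *range* is the smallest interval $R(\mu)=[m,M]$ containing its support. Define
$$K(\mu)=-\mathbb E\log L,\qquad \rho(\mu)=(-\log m,\ \log M),\qquad U_\mu(z)=\mathbb E(z-L)_+-(z-1)_+ .$$
Then $K=\sum_yp(y)\log\bigl(p(y)/\tilde p(y)\bigr)$, the CD distance is $\rho_1+\rho_2$, and a $\phi$-divergence is $\mathbb E\,\phi(L)$. We call $U_\mu$ the *potential* of $\mu$.

Blackwell's theorem [2] states that a pair with law $\mu$ is the image under a stochastic matrix of a pair with law $\nu$ if and only if $U_\mu\le U_\nu$. A monotone divergence is therefore a nondecreasing function of the potential. We write it as $\mathcal D(\mu)$ or $\mathcal D(U_\mu)$.

For a compact interval $I\subset(0,\infty)$ with $1$ in its interior, let $\beta_I$ be the law supported on its endpoints. We use three elementary facts.

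- **(U1)** $U_\mu$ is piecewise linear, $1$-Lipschitz and at most $1$. It is positive in the interior of $R(\mu)$ and zero elsewhere, and it equals $\mathbb E(L-z)_+$ for $z\ge1$. Hence $R(\mu)\subseteq R(\nu)$ implies $U_\mu\le\Lambda U_\nu$ for some finite $\Lambda$.
- **(U2)** Potentials are linear under mixtures, and $K(\mu)=\int_0^\infty U_\mu(z)z^{-2}\,dz$. If $R(\mu)\subseteq I$, then $U_\mu\le U_{\beta_I}$.
- **(U3)** Let $\mu\ne\delta_1$, and let $\mu^{\lambda}$ be the law of $1+\lambda(L-1)$. Its potential is $\lambda U_\mu(1+(z-1)/\lambda)$. For $\lambda>1$ close to $1$, this exceeds $U_\mu(z)$ at every point of $R(\mu)$.

The *join* of several trees has an auxiliary root that leads to each of them and to one extra leaf. By (U2), its potential is the weighted sum of their potentials. The weights are part of $\xi$, and they can be any positive numbers with sum less than one.

**Definition 4.** A monotone divergence is *strict* if $\mathcal D(\lambda\mu+(1-\lambda)\delta_1)<\mathcal D(\mu)$ whenever $\mu\neq\delta_1$ and $0<\lambda<1$.

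In words, a variation counts for less when it is confined to a branch that is entered with probability $\lambda$. The $\phi$-divergences are strict, and the CD distance is not.

### 3.2. Divergences with an optimal covariation

The positive statements rest on a form of Wald's identity.

**Proposition 1.** *On the class of all monomial models:*

1. *Every divergence that is a nondecreasing function of $K$ admits universal covariation, namely the proportional one.*
2. *The CD distance admits symbolic covariation. So does every divergence that is a nondecreasing function of $K\cdot G(\rho)$, where $G$ is positive, continuous and nondecreasing on $(0,\infty)^2$.*

*Proof.* The interpolating polynomial is constant on the simplex, so its partial derivatives in $\theta_1,\dots,\theta_r$ are equal there. This says that $\mathbb E\,\alpha_j=\theta_j\,\mathbb E|\alpha|$. Hence
$$K=\mathbb E|\alpha|\cdot\mathrm{kl}(\theta,\tilde\theta),\qquad \mathrm{kl}(\theta,\tilde\theta)=\sum_j\theta_j\log(\theta_j/\tilde\theta_j).\tag{1}$$
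The first factor does not depend on $\tilde\theta$. By the log-sum inequality, the second is minimized exactly at the proportional covariation. This proves part 1.

The ratios $\tilde p(y)/p(y)$ do not depend on $\xi$, as observed in [9, Proposition 7]. By (1), the minimizers in part 2 do not depend on $\xi$ either. It remains to see that they exist.

Fix $\xi$. Then $K$ is bounded away from zero, and it tends to infinity as $\tilde\theta$ approaches the boundary of the simplex. Also $m\le e^{-K}$ and $M-1\ge(1-m)\min_yp(y)$. So $G(\rho)$ is bounded away from zero, and both $\rho_1+\rho_2$ and $KG(\rho)$ tend to infinity at the boundary. ∎

## 4. Symbolic covariation

Optimality gives one inequality in each tree: the optimal covariation is no worse than a given competitor. We build a sequence of trees in which the competitor's potential in one tree lies below the optimum's potential in the next. Monotonicity then joins the inequalities into a chain.

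### 4.1. A family of small variations

For small $\varepsilon>0$ put $\pi=1/(1+e^\varepsilon)$. Take
$$\theta=\Bigl(\pi,\ \tfrac{1-\pi}2,\ \tfrac{1-\pi}2\Bigr),\qquad\tilde\theta_1=1-\pi .$$
We index the covariations by a number $\eta$ with $|\eta|<1/(\sqrt2\,\varepsilon)$, so that the three ratios $\tilde\theta_j/\theta_j$ are
$$e^{\varepsilon},\qquad e^{-\varepsilon}(1+\sqrt2\,\varepsilon\eta),\qquad e^{-\varepsilon}(1-\sqrt2\,\varepsilon\eta).$$
Proportional covariation is $\eta=0$. For a tree $T$, write $L_\eta$ for the resulting ratio and $U_{T,\eta}$ for its potential.

Give a vertex with exponent $\alpha$ the coordinates
$$X=\varepsilon(\alpha_1-\alpha_2-\alpha_3),\qquad V=\sqrt2\,\varepsilon(\alpha_2-\alpha_3),\qquad t=\varepsilon^2|\alpha| .$$
Taylor expansion gives, uniformly for bounded $\eta$, $X$ and $t$,
$$\log L_\eta=X+\eta V-\tfrac12\eta^2t+O(\varepsilon),\qquad \mathrm{kl}(\theta,\tilde\theta)=\tfrac12\varepsilon^2\bigl(1+\eta^2+O(\varepsilon)\bigr).\tag{2}$$

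Call a tree *blind* if it continues in the same way, with the same probabilities, after outcomes $2$ and $3$.

**Lemma 2.** *In a blind tree, $U_{T,\eta}$ is nondecreasing in $|\eta|$.*

*Proof.* Condition on the auxiliary choices and on which tosses give outcome $1$. Then $L_0$ is fixed, and $L_\eta/L_0$ is a product of factors $1\pm\sqrt2\,\varepsilon\eta$ with independent fair signs. The function $(z-L_\eta)_+$ is convex in each factor. Spreading the factors one at a time therefore cannot lower its mean. ∎

As $\varepsilon\to0$, the walk $(X,V)$ converges under $\theta$ to a pair of independent Brownian motions with unit variance, where $X$ has drift $-1/2$ and $V$ has none. This is Donsker's theorem [1].

It is convenient to describe trees by stopping *rules* for this limit. For a rule $T$ with stopping time $\tau$, put
$$L_\eta=\exp\bigl(X_\tau+\eta V_\tau-\tfrac12\eta^2\tau\bigr),\qquad u_{T,\eta}(z)=\mathbb E(z-L_\eta)_+-(z-1)_+ .$$
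Each rule below has at most two phases and finitely many auxiliary choices. Each phase ends on first exit from a region bounded by planes in $(t,X,V)$. These rules are almost surely continuous functions of the path.

If $\tau$ and $X_\tau$ are bounded, applying the same instructions to the walk gives a ternary tree, which we also call $T$. By (2) and the continuous mapping theorem,
$$U_{T,\eta}(z)\to u_{T,\eta}(z)\quad\text{as }\varepsilon\to0,\text{ uniformly for bounded }\eta\text{ and }z.\tag{3}$$

Any law $\nu$ is a finite mixture of $\delta_1$ and laws $\beta_I$. To *embed* $\nu$, choose a component at random. For $\delta_1$, stop at once. For $\beta_I$, wait until $e^X$, divided by its value at the start of the phase, reaches an endpoint of $I$. Since $e^X$ is a martingale, this ratio has law $\nu$ [16]. The waiting time has a finite exponential moment.

For any rule and any $v>0$, the Gaussian maximal inequality gives
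$$\Pr\Bigl(\tau\ge v\ \text{ or }\ \sup_{t\le\tau}|V_t|\ge v\Bigr)\le\Pr(\tau\ge v)+2e^{-v/2}.\tag{4}$$

**Lemma 3.** *Suppose that $X_\tau$ is bounded and has no point masses, and that $\tau$ has a finite exponential moment. Then, uniformly in $z$ as $\eta\to0$,*
$$u_{T,\eta}(z)=u_{T,0}(z)+\eta\,g_T(z)+o(\eta),\qquad g_T(z)=-\mathbb E\bigl[L_0V_\tau;\ L_0\le z\bigr].$$

*Proof.* Put $d=L_\eta-L_0$. By (4) and dominated convergence, $d/\eta\to L_0V_\tau$ in mean square. Moreover
$$\bigl|(z-L_\eta)_+-(z-L_0)_++d\,\mathbf 1\{L_0\le z\}\bigr|\le|d|\,\mathbf 1\{|L_0-z|\le|d|\}.$$
The event on the right has probability tending to zero uniformly in $z$, because $L_0$ has no point masses. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2. Five trees

The next lemma supplies the parts of the chain.

- The trees $T_0$ and $T_1$ represent its two ends.
- In $A$, a small departure from proportionality moves the potential from the first end towards the second.
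- The tree $C$ absorbs error terms.
- The tree $B$ is needed when the optimal covariation is not close to proportional.

A sequence of compact intervals is *nested* if each lies in the interior of the next. We write $\|\cdot\|$ for the supremum norm.

**Lemma 4.** *Let $J_1,\dots,J_5\subset(0,\infty)$ be nested. Let $\nu_0,\nu_1$ be laws with ranges in the interior of $J_1$ and $K(\nu_0)<K(\nu_1)$, and let $w>0$. There are constants $\kappa,\lambda,b>0$ and a function $e(c)=o(c)$ with the following property. For all small $c>0$, and all $\varepsilon$ small in terms of $c$, there are ternary trees $T_0,T_1,A,B,C$ such that:*

1. *For $|\eta|\le c$, the ranges of $T_0,T_1,A,B$ lie in $J_3$, and the range of $C$ lies in $J_5$.*
2. *For $i=0,1$ and $|\eta|\le c$, we have $\|U_{T_i,0}-U_{\nu_i}\|\le w$ and $\|U_{T_i,\eta}-U_{T_i,0}\|\le e(c)$.*
3. *For $|\eta|\le c^2$, we have $U_{A,c}-U_{A,\eta}\le\kappa c\,(U_{T_1,0}-U_{T_0,0})+e(c)$.*
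4. *For $|\eta|\le c^2$, we have $U_{C,c}\le(1+\lambda c)U_{C,\eta}$ everywhere and $U_{C,\eta}\ge b$ on $J_3$.*
5. *$U_{B,0}\ge U_{\nu_0}-w$, and $U_{B,\eta}\ge(1+c^7)U_{B,0}$ for every covariation with $|\eta|\ge c^2$.*

*Proof.* We first define five rules that do not depend on $c$, and then pass to trees.

*Two auxiliary laws.* Put $f=U_{\nu_1}-U_{\nu_0}$, so that $\int f(z)z^{-2}dz>0$. Approximate $f$ uniformly by a step function and subtract a constant on $J_2$. This gives a number $\gamma>0$ and a right-continuous step function $s$, vanishing outside $J_2$, such that
$$\int s(z)z^{-2}dz=0,\qquad s\le f-\gamma\ \text{ in the interior of }J_2 .$$

Let $\zeta$ be the signed measure on the jump points of $s$ defined by $\int_{(0,z]}v\,\zeta(dv)=-s(z)$. Its first moment is zero. Its total mass is $-\int s(z)z^{-2}dz$, which is also zero. Take a law $\nu_-$ on $J_2$ that charges every jump point. For small $\gamma'>0$, the measure $\nu_+=\nu_-+\gamma'\zeta$ is then a law.

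*The rules $T_0$, $T_1$ and $A$.* Fix a small $\delta>0$. All three rules first wait until
$$\varsigma=\inf\{t:|X_t|\ge\delta(1-t)\}\le1 .$$
The variable $\ell=e^{X_\varsigma}$ lies in $[e^{-\delta},e^\delta]$. It has no point masses, because each value of $X_\varsigma$ determines $\varsigma$.

After time $\varsigma$, the rule $T_i$ embeds $\nu_i$. The rule $A$ embeds $\nu_+$ if $V_\varsigma>0$, and $\nu_-$ otherwise. Lemma 3 applies to all three, and
$$\|u_{T_i,0}-U_{\nu_i}\|\le\mathbb E|\ell-1|\le e^\delta-1 .$$
We take $\delta$ so small that this is less than $w/2$, that $L_0\in J_1$ under $T_0$ and $T_1$, and that $e^{\pm\delta}J_2$ lie in the interior of $J_3$.

The rules $T_i$ do not look at $V$, so $g_{T_i}=0$. In $A$, the increment $V_\tau-V_\varsigma$ contributes nothing to $g_A$ for the same reason. Given the path of $X$, the variable $V_\varsigma$ is symmetric. Therefore
$$g_A(z)=\gamma'\,\mathbb E\bigl[\ell\,(V_\varsigma)_+\,s(z/\ell)\bigr].$$

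Put $\kappa=\gamma'\,\mathbb E[\ell(V_\varsigma)_+]>0$. For small $\delta$ we have
$$g_A\le\kappa\,(u_{T_1,0}-u_{T_0,0}).\tag{5}$$
Indeed, for $z\in J_1$ we have $s(z/\ell)\le f(z/\ell)-\gamma\le u_{T_1,0}(z)-u_{T_0,0}(z)$. For $z\notin J_1$ we have $f(z/\ell)=0$, hence $s(z/\ell)\le0$, while the right side of (5) vanishes.

*The rule $C$.* Choose $a>0$ with $[e^{-3a},e^{3a}]\subset J_3$. Stop when $e^X$ reaches an endpoint of $J_4$, when $|X+V|$ reaches $a$, or at time $1$, whichever comes first. Brownian motion follows any given continuous path from the origin closely with positive probability. So each endpoint of $J_4$ is reached with positive probability. Hence $u_{C,0}\ge2b$ on $J_3$ for some $b>0$.

*The rule $B$.* Stop when $e^X$ reaches an endpoint of $J_1$, or at a large fixed time $t_0$. As $t_0$ grows, $u_{B,0}$ tends to $U_{\beta_{J_1}}\ge U_{\nu_0}$. So we may assume $u_{B,0}\ge U_{\nu_0}-w/2$.

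For large $t_0$, the density of $X_{t_0}$ on the event $\{\tau=t_0\}$ is at least a constant times the distance to the boundary of $\log J_1$. This follows from the first term of the sine expansion of the killed transition density. Thus, for small $\eta>0$ and every $z\in J_1$, the event $\{\tau=t_0,\ |L_0-z|\le\eta\}$ has probability at least a constant times $\eta^2$.

Given the path of $X$, the mean of $(z-L_\eta)_+-(z-L_0)_+$ is nonnegative by Jensen's inequality. On the event just described it is at least a constant times $\eta$, since $(L_\eta-L_0)/\eta$ converges in mean to a nondegenerate centred Gaussian variable. So for some $b'>0$ and all small $\eta>0$,
$$u_{B,\eta}-u_{B,0}\ge b'\eta^3\quad\text{on }J_1 .\tag{6}$$

*Passing to trees.* We *cut* each rule by also stopping when $\max(t,|V|)$ reaches $c^{-1/2}$. By (4), the cut happens with probability $o(c^7)$. Whatever the value of $\eta$, it changes the potential at $z$ by at most $z$ times this probability. After the cut, $|\log L_\eta-X|\le2\sqrt c$ for $|\eta|\le c$.

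Take the trees of the cut rules. Choose $\varepsilon$ so small that the errors in (2) and (3) are less than $c^7$ for $|\eta|\le c$ and $z\in J_5$. Property 1 follows. Properties 2 and 3 hold on $J_3$ by Lemma 3 and (5), and outside $J_3$ all the potentials in them vanish.

For property 4, note that $X$, $V$ and $t$ are bounded on $C$ independently of $c$. For $|\eta|\le c^2$, every leaf has
$$\log L_c-\log L_\eta=cV+O(c^2).$$
Hence $\|U_{C,c}-U_{C,\eta}\|=O(c)$. Also $U_{C,\eta}\ge b$ on $J_3$, so the required inequality holds on $J_3$ for a suitable $\lambda$.

Now let $z$ lie above $J_3$. A leaf with $L_c>z$ has $X\ge2a$, hence $V\le-a+O(\varepsilon)$, hence $L_c<L_\eta$. By (U1), $U_{C,c}(z)\le U_{C,\eta}(z)$. If $z$ lies below $J_3$, a leaf with $L_c<z$ likewise has $L_c>L_\eta$, and the same inequality follows.

For property 5, the tree of the uncut rule $B$ is blind. Lemma 2, (3) and (6) bound its potential from below for all $|\eta|\ge c^2$ at once. The cut costs $o(c^7)$ for every such $\eta$. Thus
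$$U_{B,\eta}-U_{B,0}\ge b'c^6-O(c^7)\quad\text{on }J_1 .$$
The range of $B$ at $\eta=0$ lies within $O(\varepsilon)$ of $J_1$, so the difference is at least $c^7$ on that range. Since $U_{B,0}\le1$, property 5 follows. ∎

### 4.3. The ordering theorem

**Theorem 1.** *Let $\mathcal D$ be a monotone divergence that admits symbolic covariation on ternary trees. If $K(\mu_0)<K(\mu_1)$ and $R(\mu_0)$ lies in the interior of $R(\mu_1)$, then $\mathcal D(\mu_0)\le\mathcal D(\mu_1)$.*

*Proof.* We may assume $\mu_0\ne\delta_1$. Using (U3), expand $\mu_0$ slightly to $\nu_0$ and contract $\mu_1$ slightly to $\nu_1$. We keep $K(\nu_0)<K(\nu_1)$, and we keep both ranges in the interior of $R(\mu_1)$.

Choose nested intervals $J_1,\dots,J_6$ in the interior of $R(\mu_1)$, with both ranges in the interior of $J_1$. There is $\Delta\in(0,1]$ such that
$$U_{\mu_0}\le U_{\nu_0}-\Delta\ \text{ on }R(\mu_0),\qquad U_{\nu_1}+\Delta\le U_{\mu_1}\ \text{ on }J_6 .\tag{7}$$

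Apply Lemma 4 with $w=\Delta/10$. Put $\sigma=1-3w$ and $S=\sigma/(w\kappa)$. Take $c=S/N$ for a large integer $N$, and then take $\varepsilon$ small.

Let $G_k$ be the comb of the two words $1^{n+k}$ and $(23)^{n'+k}$. Its range at $\eta=0$ is
$$I_k=\bigl[e^{-2(n'+k)\varepsilon},\ e^{(n+k)\varepsilon}\bigr].$$
Choose $n$ and $n'$ minimal with $J_5\subseteq I_0$. For small $\varepsilon$ we then have $I_{N+1}\subseteq J_6$. For $k\le N$ the comb has two properties.

- For every $\eta$, its range contains $I_k$. Indeed, the ratio of the first word does not depend on $\eta$, and that of the second is multiplied by a power of $1-2\varepsilon^2\eta^2$.
- For $\eta=c$, its range lies in $I_{k+1}$. Indeed, every leaf has $|\alpha_2-\alpha_3|\le2$ and $|\alpha|=O(1/\varepsilon)$, so that $|\log L_c-X|=O(c\varepsilon)$.

For $0\le k\le N$, let $\mathcal T_k$ be the join of $T_0,T_1,A,B,C$ and $G_k$. Let $P_{k,\eta}$ be the sum of the six potentials. By hypothesis, some covariation $\eta_k$ is optimal in $\mathcal T_k$ for all root weights. By property 1, the two properties above and (U1), there is a finite $\Lambda\ge1$ with
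$$P_{k,0}\le\Lambda P_{k,\eta_k}\quad(k\le N),\qquad P_{k,c}\le\Lambda P_{k+1,\eta_{k+1}}\quad(k<N).\tag{8}$$

*Case 1: $|\eta_k|\le c^2$ for all $k$.* Choose $\omega>0$ with $6\omega\Lambda^N<w$. Give $\mathcal T_k$ the weights for which its potential is
$$W_{k,\eta}=\sigma\Bigl(1-\frac kN\Bigr)U_{T_0,\eta}+\frac{\sigma k}N\,U_{T_1,\eta}+w\,U_{A,\eta}+w(1+2\lambda c)^{k-N}U_{C,\eta}+\omega\Lambda^kP_{k,\eta}.$$
All six weights are positive, and their sum is less than one. We claim that
$$W_{k,c}\le W_{k+1,\eta_{k+1}}\qquad(k<N).\tag{9}$$

The last terms of the two sides are ordered by (8), and the terms in $C$ by property 4. The other terms vanish outside $J_3$, so (9) holds there.

On $J_3$, consider the right side minus the left side.

- By property 2, the terms in $T_0$ and $T_1$ contribute at least $(\sigma/N)(U_{T_1,0}-U_{T_0,0})-2e(c)$.
- By property 3, the term in $A$ contributes at least $-w\kappa c\,(U_{T_1,0}-U_{T_0,0})-e(c)$.
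- By property 4, the term in $C$ contributes at least $we^{-2\lambda S}\lambda bc$.

Since $\sigma/N=w\kappa c$, the total is at least $we^{-2\lambda S}\lambda bc-3e(c)$. The coefficient of $c$ does not depend on $N$, so the total is positive for large $N$. This proves (9).

By property 2, $W_{0,\eta_0}\ge U_{\nu_0}-\Delta$ and $W_{N,c}\le U_{\nu_1}+\Delta$. Moreover $W_{N,c}$ vanishes outside $J_6$. So (7) gives $U_{\mu_0}\le W_{0,\eta_0}$ and $W_{N,c}\le U_{\mu_1}$. Using monotonicity and optimality in turn,
$$\mathcal D(\mu_0)\le\mathcal D(W_{0,\eta_0})\le\mathcal D(W_{0,c})\le\mathcal D(W_{1,\eta_1})\le\dots\le\mathcal D(W_{N,c})\le\mathcal D(\mu_1).$$

*Case 2: $|\eta_k|>c^2$ for some $k$.* We use only the tree $\mathcal T_k$. Choose $N'$ with $(1+c^7)^{-N'}\le w$, and then $\omega>0$ with $6\omega\Lambda^{N'}<w$. For $0\le j\le N'$ take the weights that give the potential
$$W_{j,\eta}=\sigma(1+c^7)^{-j}U_{B,\eta}+\omega\Lambda^jP_{k,\eta}.$$

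Property 5 and (8) give $W_{j,0}\le W_{j+1,\eta_k}$. They also give $W_{0,\eta_k}\ge U_{\nu_0}-\Delta$. Finally, $W_{N',0}$ is at most $\Delta$ and vanishes outside $J_6$. By (7), monotonicity and optimality,
$$\mathcal D(\mu_0)\le\mathcal D(W_{0,\eta_k})\le\mathcal D(W_{0,0})\le\mathcal D(W_{1,\eta_k})\le\dots\le\mathcal D(W_{N',0})\le\mathcal D(\mu_1).\qquad∎$$

### 4.4. Continuous divergences

For $\rho\in(0,\infty)^2$, let $\beta_\rho$ be the law on the two points $e^{-\rho_1}$ and $e^{\rho_2}$. Put $K_{\max}(\rho)=K(\beta_\rho)$. Among the laws with a given $\rho$, the value of $K$ ranges over $(0,K_{\max}(\rho)]$.

**Corollary 1.** *Let $\mathcal D$ be monotone and continuous, and let it admit symbolic covariation on ternary trees. For $p\neq\tilde p$:*

1. *$\mathcal D=F(K,\rho)$ for a nondecreasing function $F$. It is continuous where $K<K_{\max}(\rho)$, and left-continuous in $K$ at $K_{\max}(\rho)$.*
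2. *If $\mathcal D$ is a $\phi$-divergence, then it is a multiple of $K$.*
3. *If $\mathcal D$ is symmetric, then it is a function of $\rho$ alone. If it is also additive over independent products, then it is a multiple of the CD distance.*

*Proof.* (1) Suppose that $K(\mu_0)\le K(\mu_1)$ and $R(\mu_0)\subseteq R(\mu_1)$. Apply Theorem 1 to $\mu_0$ and $\mu_1^\lambda$, and let $\lambda\downarrow1$. This gives $\mathcal D(\mu_0)\le\mathcal D(\mu_1)$, so $F$ exists and is nondecreasing.

Now $F(\lambda K_{\max}(\rho),\rho)=\mathcal D(\lambda\beta_\rho+(1-\lambda)\delta_1)$. This is continuous in $(\lambda,\rho)$ for $0<\lambda<1$. It lies between $\mathcal D(\beta_\rho^{\lambda})$ and $\mathcal D(\beta_\rho)$, which gives left-continuity at $\lambda=1$.

(2) Take two laws with the same $K$, and mix each in equal parts with $\beta_I$ for a large interval $I$. The mixtures have the same $K$ and $\rho$, hence the same divergence. A $\phi$-divergence is linear under mixtures, so it depends on $K$ only. Mixing with $\delta_1$ shows that the dependence is linear.

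(3) The reversed pair has KL divergence $K'=\mathbb E[L\log L]$. So symmetry gives $F(K,\rho_1,\rho_2)=F(K',\rho_2,\rho_1)$.

For fixed $\rho$, the attainable points $(K,K')$ form a convex set. It has nonempty interior, since no nontrivial linear combination of $\log z$ and $z\log z$ is affine on an interval. In the interior we can move $K$ with $K'$ fixed. Thus $F(\cdot,\rho)$ is locally constant on $(0,K_{\max}(\rho))$, and so it is constant.

Finally, $\rho$ is additive over independent products. A continuous additive function of $\rho$ is linear, and symmetry makes it a multiple of $\rho_1+\rho_2$. ∎

Not every function of $K$ and $\rho$ qualifies. By (1), the other parameters of a model rescale $K$, and the optimum has to be insensitive to this. For strict divergences this forces a product form. The proof uses a variant of Moreau's envelope [12] together with the envelope theorem [11].

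**Theorem 2.** *For a monotone, continuous and strict divergence $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ admits symbolic covariation on ternary trees.*
2. *$\mathcal D$ admits symbolic covariation on all monomial models.*
3. *For $p\ne\tilde p$ we have $\mathcal D=F_0(K\cdot G(\rho))$, where $F_0$ is continuous and strictly increasing, and $G$ is positive, continuous and nondecreasing.*

*Proof.* By Proposition 1, it is enough to show that 1 implies 3. Let $F$ be as in Corollary 1. By strictness it is strictly increasing in $K$.

*Step 1: a common minimizer.* Fix $\rho^0$ and a compact interval $\mathcal K\subset(0,K_{\max}(\rho^0))$. We claim that there are $\eta_1>0$ and a ball $\mathcal N$ around $\rho^0$ with the following property. For every short enough vector $a\in\mathbb R^2$ and every $\rho\in\mathcal N$, some $\eta^*\in[-\eta_1/2,\eta_1/2]$ minimizes
$$\eta\mapsto F\bigl(K(1+\eta^2),\ \rho+\eta a\bigr),\qquad|\eta|\le\eta_1,\tag{10}$$
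for all $K\in\mathcal K$ at once.

Let $E$ be the rule that stops when $X$ leaves a compact subinterval of $(-\rho_1^0,\rho_2^0)$, or when $\max(t,|V|)$ reaches a constant $v$. Take the subinterval and $v$ so large that the KL divergence of $E$ at $\eta=0$ exceeds $\max\mathcal K$.

Next take $\mathcal N$ and $\eta_1$ so small that two conditions hold, with a uniform margin, for $\rho\in\mathcal N$, $|\eta|\le\eta_1$ and $|a|\le1$:

- the variable $\log L_\eta$ of $E$ lies strictly between $-(\rho_1+\eta a_1)$ and $\rho_2+\eta a_2$;
- $(1+\eta_1^2)\max\mathcal K<K_{\max}(\rho+\eta a)$.

The three steps of the walk positively span the $(X,V)$-plane. So there are two words of length $O(1/\varepsilon)$ that follow, within $O(\varepsilon)$, the segments from the origin to $(-\rho_1,-a_1)$ and to $(\rho_2,a_2)$. Join their combs to the tree $E$.

Write $K_\varepsilon(\eta)$ and $\rho_\varepsilon(\eta)$ for the values of $K$ and $\rho$ in this join. The root weights can give $K_\varepsilon(0)$ any value in $\mathcal K$. By (1) and (2), uniformly for bounded $\eta$,
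$$K_\varepsilon(\eta)/K_\varepsilon(0)\to1+\eta^2,\qquad\rho_\varepsilon(\eta)\ge\rho+\eta a-o(1).$$
For $|\eta|\le\eta_1$ we even have $\rho_\varepsilon(\eta)\to\rho+\eta a$.

Let $\eta_\varepsilon$ be the symbolic optimum. The tree $E$ follows the words $2121\dots$ and $3131\dots$ until $|V|$ reaches $v$. As $|\eta|$ grows, one of these two leaves has increasing ratio and the other has decreasing ratio. By (2) there is therefore a constant $\eta_0$, independent of $a$ and $\varepsilon$, such that $\rho_\varepsilon(\eta)\ge\rho_\varepsilon(0)$ for $|\eta|\ge\eta_0$. Such an $\eta$ also has larger $K$ than $\eta=0$, so it is not optimal.

If $\eta_1/2\le|\eta|\le\eta_0$, then $K$ is multiplied by at least $1+\eta_1^2/4-o(1)$, while each coordinate of $\rho$ falls by at most $\eta_0|a|+o(1)$. For short $a$ this is again worse than $\eta=0$, by strict monotonicity and the uniform continuity of $F$ on compact sets.

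Hence $|\eta_\varepsilon|\le\eta_1/2$ for small $\varepsilon$. Any limit point $\eta^*$ of $\eta_\varepsilon$ proves the claim.

*Step 2: level surfaces are proportional.* Take $K_1,K_2\in(0,K_{\max}(\rho^0))$, and choose $\mathcal K$ with both in its interior. Near $\rho^0$ there are continuous functions $k_1,k_2$ defined by
$$F(k_i(\rho),\rho)=F(K_i,\rho^0).$$
Shrink $\mathcal N$ so that they take values in the interior of $\mathcal K$ on a neighbourhood of its closure. For short $a$ put
$$\psi_i(\rho)=\max_{|\eta|\le\eta_1}\frac{k_i(\rho+\eta a)}{1+\eta^2}\in\mathcal K .$$

For $K=\psi_i(\rho)$, the function (10) is at least $F(K_i,\rho^0)$. Equality holds exactly at those $\eta$ that attain the maximum defining $\psi_i(\rho)$. So the same $\eta^*=\eta^*(\rho)$ attains this maximum for $i=1$ and for $i=2$. For $|h|\le\eta_1/2$, testing $\eta=\eta^*-h$ gives
$$\log\psi_i(\rho+ha)-\log\psi_i(\rho)\ge\log(1+\eta^{*2})-\log\bigl(1+(\eta^*-h)^2\bigr).$$

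Applying this at both ends of a short segment shows that $\log\psi_i$ is Lipschitz along lines parallel to $a$. Wherever its derivative in $h$ exists, the inequality shows that it equals $2\eta^*/(1+\eta^{*2})$. This does not depend on $i$, so $\psi_1/\psi_2$ is constant along those lines in $\mathcal N$.

Now let $a\to0$ in a fixed direction. Then $\psi_i\to k_i$. The direction is arbitrary, so $k_1/k_2$ is constant on $\mathcal N$.

*Step 3: gluing.* By Step 2, the logarithms of any two local level functions differ by a locally constant function where both are defined. The quadrant $(0,\infty)^2$ is simply connected. So there is a positive continuous function $G$ such that $kG$ is locally constant for every level function $k$. Level functions are nonincreasing, so $G$ is nondecreasing.

For $x>0$, the function $\rho\mapsto F(x/G(\rho),\rho)$ is locally constant on the set $\{\rho:G(\rho)K_{\max}(\rho)>x\}$. This set is nonempty and closed under increasing either coordinate, so it is connected. Call the constant value $F_0(x)$.

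Then $F_0$ is continuous and strictly increasing, and $F(K,\rho)=F_0(KG(\rho))$ for $K<K_{\max}(\rho)$. Left-continuity extends this to $K=K_{\max}(\rho)$. ∎

**Example 2.** The product $K\cdot(\rho_1+\rho_2)$ of the KL divergence and the CD distance admits symbolic covariation. So all three arguments in Corollary 1 can matter at once.

The sum $K+\rho_1+\rho_2$ is also monotone, continuous and strict, but it does not admit symbolic covariation. As $K\to0$ with $\rho$ fixed, its limit depends on $\rho$, whereas the limit of $F_0(KG(\rho))$ does not.

## 5. Universal covariation

A universal scheme must commit itself before it sees the tree. We can then add a branch on which its ratios become extreme while those of a competitor stay near one. This removes the condition on ranges from Theorem 1.

**Theorem 3.** *Let $\mathcal D$ be a monotone divergence that admits universal covariation on ternary trees. If $K(\mu_0)<K(\mu_1)$, then $\mathcal D(\mu_0)\le\mathcal D(\mu_1)$.*

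*Proof.* Choose $\lambda<1$ so close to $1$ that $\nu=\mu_1^{\lambda^2}$ has $K(\nu)>K(\mu_0)$, and put $\nu'=\mu_1^\lambda$. Let $I$ contain $R(\mu_0)$ and $R(\mu_1)$ in its interior. By Theorem 1,
$$\mathcal D(\mu_0)\le\mathcal D\bigl((1-\omega)\nu+\omega\beta_I\bigr)\qquad\text{for all }\omega\in(0,1).\tag{11}$$

Choose $J$ so that $R(\nu')$, $J$, $R(\mu_1)$ are nested. By (U3) there is $\Delta\in(0,1]$ with
$$U_\nu\le U_{\nu'}-\Delta\ \text{ on }R(\nu),\qquad U_{\nu'}+\Delta\le U_{\mu_1}\ \text{ on }J .$$
Put $w=\Delta/4$.

Embed $\nu'$, stopping at a large fixed time if the embedding has not finished. For small $\varepsilon$, (3) gives a blind tree $T$ with $\|U_{T,0}-U_{\nu'}\|<w$, whose range at $\eta=0$ lies in the interior of $J$. We also require $[e^{-4\varepsilon},e^{4\varepsilon}]\subset J$.

Let $\eta$ be the universal optimum for this $\varepsilon$. Choose $\eta'\ne\eta$ so close to zero that:

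- the two properties of $T$ just stated also hold at $\eta'$;
- under $\eta'$, outcomes $2$ and $3$ have log-ratios in $(-2\varepsilon,0)$.

For $j\in\{2,3\}$ form an infinite word as follows. The next letter is $1$ if the current value of $L_{\eta'}$ is at most one, and it is $j$ otherwise. The letter $j$ occurs infinitely often, and $|\log L_{\eta'}|\le2\varepsilon$ along the word.

Each letter $j$ multiplies $L_\eta/L_{\eta'}$ by a constant, and the letter $1$ leaves it unchanged. Since $\eta\neq\eta'$, the constant exceeds one for one value of $j$ and is below one for the other. So $L_\eta$ tends to infinity along one word and to zero along the other.

Let $H_2$ and $H_3$ be the combs of long initial segments of the two words. Their ranges at $\eta'$ lie in $J$, while $U_{H_2,\eta}+U_{H_3,\eta}$ is positive on all of $I$.

Join $T$, $H_2$ and $H_3$ with weights $1-3w$, $w$ and $w$. Write $W_\eta$ and $W_{\eta'}$ for the resulting potentials. By Lemma 2,
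$$(1-3w)U_{T,\eta}\ge(1-3w)U_{T,0}\ge U_\nu .$$
Hence $W_\eta\ge U_\nu+\omega U_{\beta_I}$ for some $\omega\in(0,1)$. On the other hand, $W_{\eta'}\le U_{\nu'}+3w$ and $W_{\eta'}$ vanishes outside $J$, so $W_{\eta'}\le U_{\mu_1}$. With (11) we conclude that
$$\mathcal D(\mu_0)\le\mathcal D(W_\eta)\le\mathcal D(W_{\eta'})\le\mathcal D(\mu_1).\qquad∎$$

Part 3 of the next corollary concerns the general multi-way analyses raised at the end of [9].

**Corollary 2.** *Let $\mathcal D$ be a monotone divergence.*

1. *Suppose $\mathcal D$ is continuous. It admits universal covariation, on ternary trees or on all monomial models, if and only if it is a nondecreasing function of $K$. The universal covariation is then necessarily proportional.*
2. *Suppose $\mathcal D$ is symmetric and admits universal covariation on ternary trees. Then it is constant on pairs with $p\ne\tilde p$.*
3. *Suppose that some scheme depending only on $(\theta,\tilde\theta_1)$, applied to each varied block, minimizes $\mathcal D$ in all multi-way analyses of multilinear models. Then the conclusion of Theorem 3 holds.*

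*Proof.* (1) Sufficiency is Proposition 1. For necessity, apply Theorem 3 to $\mu_0$ and $\mu_1^\lambda$, and let $\lambda\downarrow1$. This gives $\mathcal D=F(K)$ with $F$ nondecreasing, and $F(0+)=0$ by continuity.

Suppose the universal covariation is not proportional. Then its value of $\mathrm{kl}$ exceeds the proportional one by a factor $\Lambda>1$. The model that uses $\theta$ once with probability $w$, and otherwise stops, gives $F(x)\le F(x/\Lambda)$ for all small $x>0$. Iterating yields $F(x)=0$, which is impossible for a divergence.

(2) Take $p=(a,1-a)$ and $\tilde p=(b,1-b)$, with $a$ small and $b$ much smaller. This gives a pair whose $K$ is as large as we wish, while the reversed pair has $K$ as small as we wish. Passing through this pair and its reverse, Theorem 3 gives $\mathcal D(\mu_0)\le\mathcal D(\mu_1)$ for any two laws other than $\delta_1$.

(3) Give each toss of a ternary tree its own copy of $\theta$, and vary the first entry of every copy to $\tilde\theta_1$. The resulting model is multilinear. The scheme covaries all copies in the same way, and it does at least as well as any other covariation common to all copies. So it is universal on ternary trees. ∎

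The trees in our proofs have unbounded degree. This cannot be avoided.

**Proposition 2.** *For every $d\geq1$ there is a monotone continuous divergence that is not a function of $(K,\rho)$, but is minimized by proportional covariation in all monomial models of degree at most $d$ in $\theta$.*

*Proof.* Under proportional covariation in such a model, $L$ takes at most $n=(d+1)(d+2)/2$ values. Fix a law $\mu_*$ with $n+1$ support points, and choose disjoint intervals around them.

If $\mu$ has at most $n$ support points, then one of these intervals contains none of them. On that interval $U_{\mu_*}-U_\mu$ is an affine function plus a fixed kink. So there is $\gamma>0$ such that
$$\int|U_{\mu_*}-U_\mu|\,z^{-2}dz\ge3\gamma$$
for all such $\mu$.

Put $h(\mu)=\int(U_{\mu_*}-U_\mu)_+\,z^{-2}dz$ and
$$\mathcal D(\mu)=\max\Bigl\{K(\mu),\ \bigl(K(\mu_*)+\gamma\bigr)\bigl(1-h(\mu)/\gamma\bigr)\Bigr\}.$$
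This is monotone and continuous, and $\mathcal D\ge K$.

Let $\mu$ have at most $n$ support points. If $h(\mu)<\gamma$, then (U2) and the bound above give $K(\mu)>K(\mu_*)+\gamma$. If $h(\mu)\ge\gamma$, the second entry of the maximum is at most zero. In both cases $\mathcal D(\mu)=K(\mu)$. So $\mathcal D$ is a divergence, and proportional covariation minimizes it by Proposition 1.

However, $\mathcal D(\mu_*)=K(\mu_*)+\gamma$. A three-point law with the same $K$ and $\rho$ as $\mu_*$ has divergence $K(\mu_*)$. ∎

## 6. Discussion

In a one-way analysis of a multilinear model, one scheme serves every $\phi$-divergence and the CD distance. Once parameters can repeat without bound, the choice of divergence decides what a scheme must know. Among continuous monotone divergences, a model-independent scheme has exactly one justification. It is the KL divergence from the original to the varied distribution, and it selects proportional covariation. Access to the interpolating polynomial brings in the two extreme ratios behind the CD distance, and nothing further. For total variation, the Hellinger distance or the I-divergence of [10], there are DBNs in which no positive covariation is optimal for all values of the remaining parameters.

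Three questions remain. Our results concern exact optimality, and they do not measure the loss incurred by a suboptimal scheme. The DBNs of Lemma 1 have deterministic entries, and we do not know whether the same characterizations hold for DBNs whose tables are all strictly positive. Finally, for continuous divergences that are not strict, Corollary 1 gives only a necessary condition for symbolic covariation.
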